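# A Sparsity Preserving Stochastic Gradient Method with Sharp Constants at Every Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest expected error attainable with $N$ stochastic gradients of variance at most $\sigma^2$, when the smooth part of the objective is $\mu$-strongly convex with condition number $\kappa$. For smooth problems with independent noise, we prove that the minimax error over all algorithms is $(c(\kappa)+o(1))\sigma^2/(\mu N)$, where
$$c(\kappa)=\frac{\kappa}{2(\kappa-1)}\arctan^2\sqrt{\kappa-1}.$$
Above an explicit noise level, we determine the minimax error exactly for every finite $N$. For composite problems, we give a method whose output is a proximal step and whose constant is below $1.01\,c(\kappa)$, for every convex regularizer and every $\kappa$. Under $l_1$ regularization, we also bound the number of errors in the sparsity pattern of its output.

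## 1 Introduction

We consider the composite problem
$$\min_{x\in\mathbb R^n}\ \phi(x)\equiv f(x)+h(x).\tag{1}$$
The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The function $h$ is closed, proper and convex, so it may include a constraint. We assume that
$$\operatorname{prox}_{\tau h}(y)=\arg\min_x\{\tau h(x)+\tfrac12\|x-y\|^2\}$$
can be computed. Let $x^*$ be the solution of (1) and $\phi^*=\phi(x^*)$. Except in Corollary 4, we take $0<\mu<L$ and write
$$\kappa=L/\mu,\qquad a=1-1/\kappa,\qquad \omega=\arcsin\sqrt a,\qquad c(\kappa)=\frac{\omega^2}{2a}.$$

When $h$ is the $l_1$-norm, a proximal step creates exact zeros, and averaging iterates destroys them. Lin, Chen and Peña [11] therefore call a method *sparsity preserving* if its output is a proximal step. For their accelerated method, Theorem 1 and Corollary 2 of [11] bound the expected error by $4\sigma^2/(\mu N)+O(N^{-2})$.

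Later work settled the order of the complexity. Ghadimi and Lan [5] reach error $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon)+\sigma^2/(\mu\epsilon))$ stochastic gradients, and Kulunchakov and Mairal [8] do so with estimate sequences. Both terms have the optimal order [12]. What remains is the coefficient of the second term, which determines the number of samples as $\epsilon\to0$.

Several constants are known for particular methods. For a fixed, sufficiently regular smooth problem, averaging gives an asymptotic constant of at most $1/2$ [13], but not uniformly over the class. For Lipschitz objectives, in units of the squared subgradient bound, weighted averaging gives $2$ [9]. Zhu, Zhang and Xia [18] obtain $\pi^2/8$ as the sharp constant for averages of subgradient iterates with harmonic step sizes.

The closest exact results concern convex $f$. Grimmer and Shen [6] find the worst case of stochastic gradient descent (SGD) with short steps and optimize those steps. Condat and Richtárik [2] do so for proximal SGD. These results optimize within one family of methods. We optimize over all algorithms and retain the dependence on $\kappa$.

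We use the following oracle.

**Definition 1.** *A $\sigma$-oracle for $f$ answers its $k$th query $x$ with $G_k(x,\xi_k)$, where the $\xi_k$ are independent and, for all $x$ and $k$,*
$$\mathbb EG_k(x,\xi_k)=\nabla f(x),\qquad \mathbb E\|G_k(x,\xi_k)-\nabla f(x)\|^2\le\sigma^2.$$

This includes the i.i.d. oracle of [11], whose main theorem uses only these moment conditions. Our upper bounds therefore apply in that setting. Our lower bound uses noise whose law changes with $k$.

Fix $\sigma,R>0$. Let $\mathcal R_N$ be the minimax expected error for $h=0$ and $\|x^*\|\le R$. Precisely, we take the supremum over dimensions of the infimum over randomized algorithms with $N$ oracle calls of the supremum over functions and oracles. Define $\mathcal R_N^{\rm c}$ in the same way, with an additional outer supremum over regularizers $h$ known to the algorithm.

Our results involve the quantity
$$J_N=\min_{\substack{u_0,\dots,u_{N-1}\in[0,1]\\ u_N=1}}J(u),\qquad
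J(u)=\frac{\mu R^2}{2}\frac{u_0^2}{1-au_0^2}+\frac{\sigma^2}{2\mu}\sum_{k=1}^N\frac{(u_k-u_{k-1})^2}{1-au_k^2}.\tag{2}$$
We prove that $\mathcal R_N\ge J_N$ always, and that $\mathcal R_N=J_N$ for every $N$ when $\sigma\ge LR$ (Theorem 2). For all fixed $\mu,L,\sigma,R$, Corollary 3 gives
$$\lim_{N\to\infty}\frac{\mu N\mathcal R_N}{\sigma^2}=c(\kappa)\le\liminf_{N\to\infty}\frac{\mu N\mathcal R^{\rm c}_N}{\sigma^2}\le\limsup_{N\to\infty}\frac{\mu N\mathcal R^{\rm c}_N}{\sigma^2}<1.01\,c(\kappa).\tag{3}$$
A sparsity preserving method attains the last bound. Up to one percent, the constant $4$ of [11] is thus replaced by the following best possible values.

| $\kappa$ | $\to1$ | $2$ | $4$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $c(\kappa)$ | $1/2$ | $0.617$ | $0.731$ | $0.867$ | $1.092$ | $\pi^2/8$ |

Section 2 describes the algorithm and its potential function. Section 3 bounds the expected error and shows how to retain the accelerated deterministic term. Section 4 proves the lower bound, and Section 5 treats sparsity. Technical proofs are in the Appendix.

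## 2 Stochastic gradient algorithm

We first build the potential. The function $f^*-\|\cdot\|^2/(2L)$ is convex and has an $(a/\mu)$-Lipschitz gradient. Its conjugate $\psi$ is therefore $(\mu/a)$-strongly convex, and
$$f(x)=\min_v\{\psi(v)+\tfrac L2\|x-v\|^2\}.\tag{4}$$
The minimum is attained at $Tx:=x-\nabla f(x)/L$, and $\nabla f(x)\in\partial\psi(Tx)$. Put $y^*=Tx^*$. For $0<B\le L$, define
$$\tilde h(v)=\min_x\{h(x)+\tfrac L2\|x-v\|^2\},\qquad
\Phi_B(y)=\min_v\{\psi(v)+\tilde h(v)+\tfrac B2\|y-v\|^2\}.\tag{5}$$
The function $\tilde h$ is convex, and its gradient $L(v-\operatorname{prox}_{h/L}(v))$ is $L$-Lipschitz.

The sum $\psi+\tilde h$ is a Toland dual [16] of $\phi$. Davis and Drusvyatskiy [3] used Moreau envelopes as potentials for stochastic methods. We let $B$ increase to $L$ during the run. The minimizer in (5) then acts as a moving reference point, as in Zamani and Glineur [17].

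**Lemma 1.** *For all $y$ and $0<B\le L$:*

(i) $\Phi_B(y)\le\phi^*+\frac B2\|y-y^*\|^2$;

(ii) $\phi(\operatorname{prox}_{h/L}(y))\le\Phi_L(y)$;

(iii) $\mathbb E\Phi_B(y+Z)\le\Phi_B(y)+\frac B2\mathbb E\|Z\|^2$ *whenever* $\mathbb EZ=0$.

*Proof.* For (i), take $v=y^*$ in (5) and note that
$$\psi(y^*)+\tilde h(y^*)\le\psi(y^*)+\tfrac L2\|x^*-y^*\|^2+h(x^*)=\phi^*.$$
For (ii), let $x=\operatorname{prox}_{h/L}(y)$. Convexity of $\tilde h$ gives
$$\tilde h(v)\ge h(x)+\tfrac L2\|y-x\|^2+L\langle y-x,v-y\rangle.$$
Hence $\tilde h(v)+\frac L2\|y-v\|^2\ge h(x)+\frac L2\|x-v\|^2$. Add $\psi(v)$ and use (4). For (iii), bound $\Phi_B(y+Z)$ using the point $v$ that attains $\Phi_B(y)$. □

The algorithm follows Robinson's normal map [15],
$$\mathcal N(y)=\nabla f(x)+L(y-x)=L(y-Tx),\qquad x=\operatorname{prox}_{h/L}(y).$$
Call a triple $(B,B',\eta)$ *admissible* if $\Phi_{B'}(y-\eta\mathcal N(y))\le\Phi_B(y)$ for all $y$. To describe such triples, let
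$$p(b)=\begin{cases}1-b,&0\le b\le3/4,\\ 1/(16b-8),&3/4<b\le1,\end{cases}\qquad \nu(\beta)=1-a\,p(\beta^2).\tag{6}$$
**When $h=0$, we instead take $p(b)=1-b$ on all of $[0,1]$.** In both cases $1-p$ is concave, vanishes at $0$, and is at least $7/8$ at $1$. Consequently, on $(0,1]$,
$$\nu(\beta)\ge\max\{1/\kappa,\ 7\beta^2/8\},\qquad \nu(\beta)/\beta^2\text{ is nonincreasing}.\tag{7}$$

**Lemma 2.** *Let $\beta,\beta'\in(0,1]$ and $0\le\eta\le1/(5L)$. If $\beta'\le\beta(1+L\eta\,\nu(\beta))$, then $(L\beta^2,L\beta'^2,\eta)$ is admissible.*

*Proof.* Put $b=\beta^2$ and $\zeta=L\eta$. Let $v$ attain $\Phi_{Lb}(y)$, let $x=\operatorname{prox}_{h/L}(y)$, and set
$$d=y-v,\qquad e=Tx-v,\qquad \delta=\frac{\nabla\tilde h(y)-\nabla\tilde h(v)}L,\qquad m=(1-b)d-\delta.$$
Optimality of $v$ gives $g':=Lbd-\nabla\tilde h(v)\in\partial\psi(v)$. Substitution shows that $\nabla f(x)-g'=L(m-e)$. Strong monotonicity of $\partial\psi$ then gives $\|e\|^2\le a\langle m,e\rangle$. Cocoercivity of $\nabla\tilde h$ gives $\|\delta\|^2\le\langle\delta,d\rangle$. These two inequalities are equivalent to
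$$\|e-\tfrac a2m\|\le\tfrac a2\|m\|,\qquad \|m-(\tfrac12-b)d\|\le\tfrac12\|d\|.\tag{8}$$

We have $y-\eta\mathcal N(y)-v=(1-\zeta)d+\zeta e$. Using the same $v$ in $\Phi_{L\beta'^2}$, it suffices to prove
$$\|(1-\zeta)d+\zeta e\|\le\frac{\|d\|}{1+z},\qquad z:=\zeta\nu(\beta)\le\tfrac15.\tag{9}$$
If $d=0$, then $e=0$ by (8). Otherwise we may scale so that $\|d\|=1$.

Choose a unit vector $\hat m$ with $m=\|m\|\hat m$, and let $w=(d+\hat m)/2$. Then $t:=\|w\|\le1$ and $\langle d,w\rangle=t^2$. By (8),
$$\langle d,e\rangle\le\tfrac a2(\langle d,m\rangle+\|m\|)=a\langle m,w\rangle\le a\left[(\tfrac12-b)t^2+\tfrac t2\right].$$
The maximum of the bracket over $t\in[0,1]$ is the function $p(b)$ in (6). When $h=0$, we have $m=(1-b)d$, and the first inequality already gives $\langle d,e\rangle\le a(1-b)$. Thus $\langle d,e\rangle\le ap(b)$ in both cases. Since $\|e\|\le a\|m\|$,
$$\|(1-\zeta)d+\zeta e\|^2\le(1-z)^2+\zeta^2a^2(\|m\|^2-p(b)^2).$$
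If $b\le1/2$, then $\|m\|\le1-b=p(b)$. If $b>1/2$, then $\|m\|\le b\le8\nu(\beta)/7$. The right side is therefore at most $1-2z+\frac73z^2$. Finally, for $z\le1/5$,
$$(1+z)^2(1-2z+\tfrac73z^2)=1-\tfrac{z^2}3(2-8z-7z^2)\le1,$$
which proves (9). □

For smooth problems we need a second inequality, which will turn out to lose nothing. Define
$$B(u)=\frac{\mu u^2}{1-au^2},\qquad\text{so that } B(1)=L.$$

**Lemma 3.** *Let $h=0$ and $0<u<u'\le1$. If $\eta=(1-u/u')/\mu\le1/L$, then $(B(u),B(u'),\eta)$ is admissible.*

*Proof.* See the Appendix. □

---

**Algorithm 1**

**Input:** $y_0\in\mathbb R^n$ and step sizes $\eta_1,\dots,\eta_N$.

**Initialization:** Set $x_0=\operatorname{prox}_{h/L}(y_0)$.

**Iterate** for $k=1,\dots,N$:

1. Set $y_k=y_{k-1}-\eta_k\left[G_k(x_{k-1},\xi_k)+L(y_{k-1}-x_{k-1})\right]$.
2. Set $x_k=\operatorname{prox}_{h/L}(y_k)$.

**Output:** $x_N$.

---

This iteration is the stochastic normal map method studied by Qiu, Jiang and Milzarek [14]. Our contribution is the choice of step sizes and their analysis. For $h=0$ the method is SGD. In contrast with [11], the proximal parameter stays at $1/L$ as the step sizes decrease.

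## 3 Convergence of the expected error

We allow $y_0$ to be random and independent of $\xi_1,\dots,\xi_N$. Given a starting point $\bar x$, one extra oracle call provides $y_0=\bar x-G_0(\bar x,\xi_0)/L$. Since $T$ is nonexpansive, this choice satisfies
$$\mathbb E\|y_0-y^*\|^2\le\|\bar x-x^*\|^2+\sigma^2/L^2.\tag{10}$$

**Theorem 1.** *Let $B_0,\dots,B_N\in(0,L]$ with $B_N=L$, and suppose that every triple $(B_{k-1},B_k,\eta_k)$ is admissible. Then Algorithm 1 satisfies*
$$\mathbb E\phi(x_N)-\phi^*\le\mathbb E\Phi_L(y_N)-\phi^*\le\frac{B_0}2\mathbb E\|y_0-y^*\|^2+\frac{\sigma^2}2\sum_{k=1}^NB_k\eta_k^2.\tag{11}$$

*Proof.* Given the past, $y_k$ has mean $y_{k-1}-\eta_k\mathcal N(y_{k-1})$ and variance at most $\eta_k^2\sigma^2$. Lemma 1(iii) and admissibility give
$$\mathbb E\Phi_{B_k}(y_k)\le\mathbb E\Phi_{B_{k-1}}(y_{k-1})+B_k\eta_k^2\sigma^2/2.$$
Sum over $k$ and apply Lemma 1(i) and (ii). □

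We now specify the step sizes. Let
$$I=\int_0^1\frac{d\beta}{\nu(\beta)},\qquad \bar c(\kappa)=\frac{I^2}{2\kappa}.$$

**Lemma 4.** *If $h=0$, then $\bar c(\kappa)=c(\kappa)$. In general, $\bar c(\kappa)<1.01\,c(\kappa)$.*

*Proof.* See the Appendix. □

**Corollary 1.** *Fix a real number $K\in(0,N]$. Define $\beta_0,\dots,\beta_N\in(0,1]$ and the step sizes by*
$$\frac KI\int_0^{\beta_k}\frac{d\beta}{\nu(\beta)}+6\kappa\ln\beta_k+N-K=k,\qquad
\eta_k=\frac{\beta_k/\beta_{k-1}-1}{L\,\nu(\beta_{k-1})}.\tag{12}$$
*Then*
$$\mathbb E\phi(x_N)-\phi^*\le\mathbb E\Phi_L(y_N)-\phi^*\le\frac L2e^{-(N-K)/(3\kappa)}\,\mathbb E\|y_0-y^*\|^2+\frac{\bar c(\kappa)\sigma^2}{\mu K}.\tag{13}$$

*Proof.* The left side of the first equation in (12) increases from $-\infty$ to $N$ on $(0,1]$. Thus the $\beta_k$ exist and increase, with $\beta_N=1$ and $\beta_0^2\le e^{-(N-K)/(3\kappa)}$.

Let $r_k=\beta_k/\beta_{k-1}$ and $I_k=\int_{\beta_{k-1}}^{\beta_k}d\beta/\nu(\beta)$. Subtracting consecutive equations gives $(K/I)I_k=1-6\kappa\ln r_k$. It follows that
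$$r_k-1\le e^{1/(6\kappa)}-1\le\frac1{5\kappa},\qquad I_k\le\frac IKr_k^{-6\kappa}\le\frac IKr_k^{-4}.$$
By (7), $\eta_k\le1/(5L)$. Lemma 2 now shows that Theorem 1 applies with $B_k=L\beta_k^2$.

By (7) again, $\nu(\beta)\le\nu(\beta_{k-1})\beta^2/\beta_{k-1}^2$ for $\beta\ge\beta_{k-1}$. Integration gives
$$I_k\ge\frac{\beta_k-\beta_{k-1}}{r_k\,\nu(\beta_{k-1})}=\frac{L\beta_k\eta_k}{r_k^2}.$$
Therefore
$$\sum_kB_k\eta_k^2\le\frac1L\sum_kr_k^4I_k^2\le\frac I{LK}\sum_kI_k\le\frac{I^2}{LK}=\frac{2\bar c(\kappa)}{\mu K}.$$
Substitution in (11) completes the proof. □

The first term of (13) is not accelerated. This matters only for large $\kappa$, where $c(\kappa)$ is close to its limit. The following auxiliary result covers that range.

**Proposition 1.** *Let $q=\max\{\sqrt\kappa,2\}$, $K\in(0,N]$ and $\bar x\in\operatorname{dom}h$. The accelerated method of Appendix A.3 uses $N$ oracle calls, returns its last proximal step $x_N$, and satisfies*
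$$\mathbb E\phi(x_N)-\phi^*\le2(\phi(\bar x)-\phi^*)e^{-(N-K)/q}+\frac{\pi^2\sigma^2}{8\mu K}.$$

*Proof.* See the Appendix. □

**Corollary 2.** *Suppose $\phi(\bar x)-\phi^*\le E$. There is an absolute constant $C$ such that, for all $\kappa>1$ and $\epsilon>0$, a sparsity preserving method reaches expected error at most $\epsilon$ within*
$$1.02\,c(\kappa)\frac{\sigma^2}{\mu\epsilon}+C\sqrt\kappa\,\ln\left(2+\frac E\epsilon\right)$$
*oracle calls.*

*Proof.* Choose an absolute constant $\kappa_0$ such that $\pi^2/8\le1.01\,c(\kappa)$ for $\kappa\ge\kappa_0$. Use Proposition 1 in that range, and use Corollary 1 with (10) otherwise. With $K=1.015\,c(\kappa)\sigma^2/(\mu\epsilon)$, the noise term is at most $0.996\epsilon$. It remains to make the other term at most $\epsilon/250$.

For $\kappa\ge\kappa_0$, it suffices that $N-K\ge q\ln(1+500E/\epsilon)$. For $\kappa<\kappa_0$, strong convexity and (10) give $\frac L2\mathbb E\|y_0-y^*\|^2\le\kappa_0E+\sigma^2/\mu$. It then suffices that
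$$N-K\ge3\kappa_0\ln\left(1+\frac{250\kappa_0E}{\epsilon}\right)+3\kappa_0\ln\left(1+\frac{250\sigma^2}{\mu\epsilon}\right).$$
The last term is at most $\sigma^2/(400\mu\epsilon)$ plus an absolute constant. Since $c(\kappa)\ge1/2$, the claim follows. □

## 4 Optimality of the expected error

The optimality conditions of (2) supply the parameters of a hard problem. For a feasible $u$, put
$$g_0=\frac{\mu Ru_0}{1-au_0^2},\qquad g_k=\frac{\sigma(u_k-u_{k-1})}{1-au_k^2}\quad(k\ge1),\qquad \gamma_k=au_kg_k\quad(k\ge0).$$

**Lemma 5.** *Problem (2) has a minimizer with $0<u_0<\dots<u_N=1$. For this minimizer and $1\le k\le N$,*
$$\sigma g_k=\mu Rg_0+\sum_{s=0}^{k-1}g_s\gamma_s,\tag{14}$$
$$J_N=g_0R-\sum_{s=0}^N\left[\frac{(g_s-\gamma_s)^2}{2\mu}+\frac{\gamma_s^2}{2(L-\mu)}\right],\tag{15}$$
$$\eta_k:=\frac{1-u_{k-1}/u_k}\mu\le\frac{\mu R^2+2aJ_N}{\sigma^2}\le\frac{LR^2}{\sigma^2}.\tag{16}$$

*Proof.* See the Appendix. □

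**Theorem 2.** *For every $N\ge1$, we have $\mathcal R_N\ge J_N$. This holds even for additive noise that is independent of the queries and has norm exactly $\sigma$. If*
$$L(\mu R^2+2aJ_N)\le\sigma^2,\tag{17}$$
*in particular if $\sigma\ge LR$, then $\mathcal R_N=J_N$. In that case Algorithm 1, with $y_0=0$ and the step sizes (16), is exactly minimax optimal.*

The proof combines Huber functions, familiar from worst-case analysis [4], with a random rotation, a standard device in oracle lower bounds (see [1]).

*Proof.* Under (17), the step sizes (16) are at most $1/L$. Lemma 3 and Theorem 1 apply with $B_k=B(u_k)$. Since $y^*=x^*$ when $h=0$, the right side of (11) is at most $J(u)=J_N$. It remains to prove the lower bound.

*Step 1: the instance.* Take integers $M$ and $n>1+NM+2N$. Split the first $1+NM$ coordinates of $\mathbb R^n$ into a block $x^{(0)}$ of size one and blocks $x^{(1)},\dots,x^{(N)}$ of size $M$. Let $P$ be the projection onto these coordinates, and let $e_0$ be the first coordinate vector. Define
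$$H_\gamma(z)=\max_{\|w\|\le\gamma}\left\{\langle w,z\rangle-\frac{\|w\|^2}{2(L-\mu)}\right\},$$
$$F(x)=\frac\mu2\|x+Re_0\|^2+\sum_{s=0}^NH_{\gamma_s}\big((x+Re_0)^{(s)}\big).$$
The function $H_\gamma$ is convex and nonnegative. Its gradient is $(L-\mu)$-Lipschitz and has norm at most $\gamma$. Hence $F$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and its minimum $0$ is attained at $-Re_0$.

In each block, use
$$H_\gamma(z)\ge\gamma\|z\|-\frac{\gamma^2}{2(L-\mu)},\qquad \frac\mu2\|z\|^2\ge(g-\gamma)\|z\|-\frac{(g-\gamma)^2}{2\mu}.$$
Together with (15), these inequalities give
$$F(x)\ge J_N-g_0R+\Lambda(x),\qquad \Lambda(x):=\sum_{s=0}^Ng_s\|(x+Re_0)^{(s)}\|.\tag{18}$$

Let $O$ be a uniformly random orthogonal matrix. For $k\ge1$, let $e_k$ be uniform on the $2M$ signed coordinate vectors of block $k$. Take all these variables independent. The objective is $f(x)=F(O^Tx)$, and the $k$th answer is $\nabla f(x)+\sigma Oe_k$. For each fixed $O$ this is a $\sigma$-oracle.

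Fix any algorithm and condition on its internal randomness. Denote its queries by $X_1,\dots,X_N$ and its output by $X_{N+1}$. The $k$th answer is $\mu X_k+OY_k$, where
$$Y_k=\mu Re_0+\sigma e_k+\sum_{s=0}^Np_{k,s}.$$
Here $p_{k,s}$ is the gradient of the $s$th Huber term at $O^TX_k$. It lies in block $s$ and has norm at most $\gamma_s$.

*Step 2: points in the span of the $Y_k$.* For $k\le s$, the vector $p_{k,s}$ is independent of $e_s$, so $\mathbb E\langle p_{k,s},e_s\rangle^2\le\gamma_s^2/M$. Thus
$$\alpha:=\max_{1\le k\le s\le N}|\langle p_{k,s},e_s\rangle|$$
tends to zero in probability as $M\to\infty$, uniformly over $n$ and the algorithm.

For any real coefficients $w_k$, the point $z=\sum_kw_kY_k$ satisfies
$$\|(z+Re_0)^{(0)}\|\ge R-(\mu R+\gamma_0)\|w\|_1,$$
$$\|z^{(s)}\|\ge|\langle z,e_s\rangle|\ge\sigma|w_s|-\gamma_s\sum_{k>s}|w_k|-\alpha\|w\|_1\qquad(s\ge1).$$
Fix $\epsilon\in(0,1)$. Add these inequalities with weights $(1-\epsilon)g_0,g_1,\dots,g_N$. By (14), every $|w_k|$ receives the coefficient
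$$\epsilon g_0(\mu R+\gamma_0)-\alpha\sum_{s\ge1}g_s.$$
Choose $M$ so large that this is nonnegative with probability at least $1-\epsilon$. On that event,
$$\Lambda(z)\ge(1-\epsilon)g_0R\qquad\text{for all }z\in\operatorname{span}\{Y_1,\dots,Y_N\}.\tag{19}$$

*Step 3: arbitrary outputs.* Let $q_k$ be the normalized component of $X_k$ orthogonal to $\operatorname{span}\{X_j,OY_j:j<k\}$. Put $q_k=0$ if that component vanishes.

Condition on $e_1,\dots,e_N$, and reveal $O^TX_1,OY_1,O^TX_2,OY_2,\dots$ in this order. Each item evaluates $O$ or $O^T$ at a vector determined by the earlier items. By invariance of Haar measure, $O$ remains uniform among the orthogonal matrices consistent with the revealed values. Just before $O^TX_k$ is revealed, a nonzero $O^Tq_k$ is therefore uniform on the unit sphere of a subspace of dimension at least $n-2N$. It follows that
$$\delta^2:=\sum_{k=1}^{N+1}\|PO^Tq_k\|^2\qquad\text{satisfies}\qquad \mathbb E\delta^2\le\frac{(N+1)(1+NM)}{n-2N}.$$

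Write $\hat x=O^TX_{N+1}=z+z'$, with $z\in\operatorname{span}\{Y_k\}$ and $z'\in\operatorname{span}\{O^Tq_k\}$. The nonzero $q_k$ are orthonormal, so $\|Pz'\|\le\delta\|z'\|$. Suppose $\delta\le1/2$. Since $Pz=z$,
$$\|\hat x\|\ge\|z'-Pz'\|\ge\tfrac12\|z'\|,\qquad\text{and hence}\qquad \|P\hat x-z\|\le2\delta\|\hat x\|.$$

Put $D=R+\sqrt{2J_N/\mu}$. If $\|\hat x\|\ge D$, the quadratic term alone gives $F(\hat x)\ge J_N$. Otherwise, (18) and (19) give
$$F(\hat x)\ge J_N-\epsilon g_0R-2\delta D\sum_sg_s.$$
For $n$ large enough, independently of the algorithm, we conclude that $F(\hat x)\ge J_N-2\epsilon g_0R$ with probability at least $1-2\epsilon$. Also $F\ge0$ everywhere. Averaging over $O$, each algorithm has expected error at least $(1-2\epsilon)(J_N-2\epsilon g_0R)$ on some fixed instance, for all small $\epsilon$. Let $\epsilon\to0$. □

**Corollary 3.** *For every $N\ge1$,*
$$\mathcal R_N^{\rm c}\ge\mathcal R_N\ge\frac{c(\kappa)\,\sigma^2}{\mu N+\sigma^2/(\mu R^2)}.$$
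*Moreover, (3) holds.*

*Proof.* Take $u$ from Lemma 5 and let $\theta=\arcsin(\sqrt a\,u_0)$. Since $u$ is increasing,
$$\sum_{k=1}^N\frac{u_k-u_{k-1}}{\sqrt{1-au_k^2}}\ge\int_{u_0}^1\frac{dt}{\sqrt{1-at^2}}=\frac{\omega-\theta}{\sqrt a}.$$
The first term of (2) is $\mu R^2\tan^2\theta/(2a)$. Using $\tan\theta\ge\theta$ and the Cauchy–Schwarz inequality twice, we obtain
$$J_N\ge\frac1{2a}\left[\mu R^2\theta^2+\frac{\sigma^2(\omega-\theta)^2}{\mu N}\right]\ge\frac{\omega^2}{2a}\left[\frac1{\mu R^2}+\frac{\mu N}{\sigma^2}\right]^{-1}.$$
Theorem 2 gives the stated inequality.

For the upper bounds in (3), spend one call on (10) with $\bar x=0$. Then apply Corollary 1 with $N-1$ iterations and $K=N-1-\sqrt N$, and use Lemma 4. □

The exact result extends to convex problems. The performance of SGD in this case is the subject of [6]. The next corollary shows that no other algorithm does better.

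**Corollary 4.** *Let $\mu=0$ and*
$$J_N^0=\min_{\eta\ge0}\ \frac12\left[\frac{R^2}{1/L+2\sum_{j=1}^N\eta_j}+\sum_{k=1}^N\frac{\sigma^2\eta_k^2}{1/L+2\sum_{j>k}\eta_j}\right].$$
*Then $\mathcal R_N\ge J_N^0$. Equality holds if $2LJ_N^0<\sigma^2$, and hence for all sufficiently large $N$.*

*Proof.* Display the dependence on $\mu$, keeping $L$ fixed. Inclusion of the classes gives $\mathcal R_N(\mu)\le\mathcal R_N(0)$.

Conversely, an oracle for a convex $f$ provides a $\sigma$-oracle for $af+\frac\mu2\|\cdot\|^2$. This function is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and has a minimizer of norm at most $R$. Thus $a\mathcal R_N(0)\le\mathcal R_N(\mu)+\mu R^2/2$. We conclude that $\mathcal R_N(\mu)\to\mathcal R_N(0)$ as $\mu\to0$.

Now substitute $u_k=\prod_{j>k}(1-\mu\eta_j)$ in (2). Then
$$J(u)=\tfrac12B(u_0)R^2+\tfrac{\sigma^2}2\sum_{k=1}^NB(u_k)\eta_k^2,\qquad
\frac1{B(u_k)}=\frac1L+\frac{u_k^{-2}-1}\mu\longrightarrow\frac1L+2\sum_{j>k}\eta_j,$$
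uniformly for bounded $\eta$. The optimal step sizes are bounded by (16), so $J_N\to J_N^0$. Both claims follow from Theorem 2. Finally, the choice $\eta_k=N^{-1/2}$ shows that $J_N^0\to0$ as $N\to\infty$. □

## 5 Sparsity of the output

Returning a proximal step does not by itself ensure that the right coordinates vanish. Identification results are known for dual averaging [10] and for the normal map method [14]. Our potential gives a finite-sample bound for the same run that attains (13).

Let $h=\lambda\|\cdot\|_1$ and $\delta>0$. Call an index $i$ *$\delta$-separated* if $|\nabla_if(x^*)|\le\lambda-\delta$ or $L|x_i^*|\ge\delta$.

**Theorem 3.** *Run Algorithm 1 as in Corollary 1, and let $\epsilon_N$ be the right side of (13). With $\operatorname{sign}0=0$, the expected number of $\delta$-separated indices for which $\operatorname{sign}(x_N)_i\ne\operatorname{sign}x_i^*$ is at most $2\kappa L\epsilon_N/\delta^2$.*

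*Proof.* The function $\psi+\tilde h$ is $(\mu/a)$-strongly convex and $a/\mu+1/L=1/\mu$, so $\Phi_L$ is $\mu$-strongly convex. By Lemma 1, it attains its minimum $\phi^*$ at $y^*$. Thus (13) gives $\mathbb E\|y_N-y^*\|^2\le2\epsilon_N/\mu$.

The points $x_N$ and $x^*$ are obtained by soft thresholding $y_N$ and $y^*$ at level $\lambda/L$. At a $\delta$-separated index, $y_i^*$ is at distance at least $\delta/L$ from both thresholds. A wrong sign therefore requires $|(y_N-y^*)_i|\ge\delta/L$. The number of such indices is at most $L^2\|y_N-y^*\|^2/\delta^2$. □

If every index is $\delta$-separated and $K=N-\sqrt N$, the output has exactly the sign pattern of $x^*$ with probability $1-O(1/N)$.

## 6 Conclusions

We have determined the minimax constant of smooth strongly convex stochastic optimization at every condition number, and the exact finite-horizon minimax error under (17). For an arbitrary convex regularizer, a sparsity preserving method comes within one percent of that constant.

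Three questions remain open. We do not know whether the gap in the composite bound can be closed. We do not determine the finite-horizon value when (17) fails. Finally, our lower bound uses a high dimension and noise that is not identically distributed, so the constant for i.i.d. oracles could be smaller.

## A Appendix

### A.1 Proof of Lemma 3

*Proof.* Fix $x$, and let $g=\nabla f(x)$ and $w=Tx$. Translate coordinates so that $x=g/\mu$. Then $w=ax$ and $x':=x-\eta g=(u/u')x$.

Let $Q(v)=\frac\mu{2a}\|v\|^2$. Since $\nabla Q(w)=g\in\partial\psi(w)$, the convex function $\psi-Q$ is minimized at $w$. Let $v$ attain $\Phi_{B(u)}(x)$, and set
$$v'=w+\chi(v-w),\qquad \chi=\frac{1-uu'}{1-u^2}\in[0,1].$$
By convexity, $(\psi-Q)(v')\le(\psi-Q)(v)$. Completing squares gives
$$Q(v)+\frac{B(u)}2\|x-v\|^2=\frac{\mu u^2}2\|x\|^2+\frac{\mu\|v-au^2x\|^2}{2a(1-au^2)},$$
$$Q(v')+\frac{B(u')}2\|x'-v'\|^2=\frac{\mu u^2}2\|x\|^2+\frac{\mu\|v'-auu'x\|^2}{2a(1-au'^2)}.$$
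Also $v'-auu'x=\chi(v-au^2x)$. It therefore suffices to show that $\chi^2(1-au^2)\le1-au'^2$. As $1-\chi=u(u'-u)/(1-u^2)$, this is equivalent to
$$u(1+\chi)(1-au^2)\ge a(u+u')(1-u^2).$$
The condition $\eta\le1/L$ means $au'\le u$, so $a(u+u')\le u(1+a)$. It remains to check that $(1+\chi)(1-au^2)\ge(1+a)(1-u^2)$, that is, $\chi(1-au^2)\ge a-u^2$. Indeed,
$$\chi(1-au^2)\ge1-uu'\ge a(1-uu')\ge a-u^2.\qquad\square$$

### A.2 Proof of Lemma 4

*Proof.* For $p(b)=1-b$, the integral $I$ equals
$$I^\circ=\int_0^1\frac{d\beta}{1/\kappa+a\beta^2}=\omega\sqrt{\kappa/a}.$$
This proves the first claim, and it shows that $I^\circ\ge\sqrt\kappa$.

The two versions of $p$ differ only on $[3/4,1]$, where both are at most $1/4$. Substituting $b=\beta^2$ gives
$$I-I^\circ\le\frac{a}{\sqrt3(1-a/4)^2}\int_{3/4}^1(p(b)-1+b)\,db
=\frac{a(2\ln2-1)}{32\sqrt3(1-a/4)^2}\le\frac{0.007a}{1-a/2}.$$
With $t=\kappa^{-1/2}$, we obtain
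$$\frac{I-I^\circ}{I^\circ}\le0.007\cdot\frac{2t(1-t^2)}{1+t^2}\le0.007\cdot\frac23.$$
The last step uses $1+t^2-3t+3t^3\ge t/4$, which follows from the tangent lines to $t^2$ and $t^3$ at $1/2$. Finally, $(1+0.014/3)^2<1.01$. □

### A.3 Proof of Proposition 1

We combine an accelerated proximal step of the kind used in [8, 11] with a moving reference point [17]. Apart from $q$, $K$ and the problem data, the notation is local to this subsection.

*Proof.* Define $0<\theta_0<\dots<\theta_N=\pi/2$ by $S(\theta_k)=k$, where
$$S(\theta)=2K\theta/\pi+q\ln(1-\cos\theta)+N-K.$$
Let $c_k=\cos\theta_k$ and $s_k=\sin\theta_k$. Then $1-c_0\le e^{-(N-K)/q}$. Put $r_0=1$ and, for $k\ge1$,
$$\lambda_k=\frac q{q+4Ks_k/\pi},\qquad r_k=\frac{1+\lambda_kc_k}{c_k+\lambda_k}=1+\frac{(1-\lambda_k)(1-c_k)}{c_k+\lambda_k}.$$
The sequence $r_k$ is nondecreasing because $\lambda_k$ and $c_k$ decrease.

*Parameters of iteration $k$.* Omit the subscript $k$ on $r,c,s,\lambda$, and set
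$$d=\theta_k-\theta_{k-1},\quad v=\frac{\lambda s}q,\quad \alpha=r(c_{k-1}-c),\quad A=1-rc,\quad \Gamma=\mu r(r-c),\quad \tau=\frac{vd}{\mu A}.$$
Also let $\tilde A=A-\alpha$ and $\tilde\Gamma=\Gamma-\mu\alpha=\mu r(r-c_{k-1})>0$. We have
$$A=\frac{\lambda s^2}{c+\lambda},\qquad r-c=\frac{s^2}{c+\lambda},\qquad \alpha\le rsd,\qquad v\le\frac\pi{4K}.$$
Concavity of $S$ gives $dS'(\theta_k)\le1$, and direct calculation gives $2vS'(\theta_k)=1+\lambda+2\lambda c$. Hence $d(1+2\lambda c+\lambda^2)\le2v$. Using $L\le\mu q^2$ and $q\ge2$, we obtain
$$\frac{\alpha^2}\Gamma+LA\tau^2\le\frac{d^2}\mu\big[1+\lambda c+\lambda(c+\lambda)\big]\le2A\tau,\qquad
\frac\alpha A\le\frac{(1+\lambda c)d}{qv}\le1.\tag{20}$$
In particular, $\tilde A\ge0$.

*The method.* Starting from $x_0=z_0=\bar x$, compute
$$\tilde z=x_{k-1}+\rho(z_{k-1}-x_{k-1}),\qquad \rho=\frac{r_{k-1}-c_{k-1}}{r-c_{k-1}},\qquad
y=\frac{\tilde A\Gamma x_{k-1}+\alpha\tilde\Gamma\tilde z}{\tilde A\Gamma+\alpha\tilde\Gamma},$$
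$$x_k=\operatorname{prox}_{\tau h}(y-\tau G_k(y,\xi_k)),\qquad g=\frac{y-x_k}\tau,\qquad
\bar z=\frac{\tilde\Gamma\tilde z+\mu\alpha y}\Gamma,\qquad z_k=\bar z-\frac{\alpha g}\Gamma.$$

*The potential.* Let $u_0=x^*$ and $u_k=\chi u_{k-1}+(1-\chi)x_{k-1}$, where $\chi=r_{k-1}/r$. Define
$$V_k=(1-r_kc_k)\phi(x_k)+r_kc_k\phi(u_k)+\tfrac\mu2r_k(r_k-c_k)\|z_k-u_k\|^2.$$
We have $0\le\rho\le\chi$ and
$$\tilde z-u_k=\rho(z_{k-1}-u_{k-1})+(\chi-\rho)(x_{k-1}-u_{k-1}).$$
Convexity of the squared norm gives
$$\tilde\Gamma\|\tilde z-u_k\|^2\le\mu r_{k-1}(r_{k-1}-c_{k-1})\|z_{k-1}-u_{k-1}\|^2+\mu r_{k-1}c_{k-1}(1-\chi)\|x_{k-1}-u_{k-1}\|^2.$$
Half of the last term is exactly the gain from strong convexity when $rc_{k-1}\phi(u_k)$ is bounded by the values at $u_{k-1}$ and $x_{k-1}$. Therefore
$$\tilde V:=\tilde A\phi(x_{k-1})+rc_{k-1}\phi(u_k)+\tfrac12\tilde\Gamma\|\tilde z-u_k\|^2\le V_{k-1}.$$

Let $\Delta=G_k(y,\xi_k)-\nabla f(y)$. The inequality of Hu, Kwok and Pan [7], stated as Lemma 2 in [11], says that for every $w$,
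$$\phi(w)\ge\phi(x_k)+\langle g,w-y\rangle+\left(\tau-\tfrac{L\tau^2}2\right)\|g\|^2+\tfrac\mu2\|w-y\|^2+\langle\Delta,x_k-w\rangle.$$
Apply it at $x_{k-1}$ with weight $\tilde A$ and at $u_k$ with weight $\alpha$. Combine the result with
$$\Gamma\|z_k-u_k\|^2\le\tilde\Gamma\|\tilde z-u_k\|^2+\mu\alpha\|y-u_k\|^2-2\alpha\langle g,\bar z-u_k\rangle+\frac{\alpha^2}\Gamma\|g\|^2.$$
The terms linear in $g$ cancel because $Ay=\tilde Ax_{k-1}+\alpha\bar z$. The coefficient of $\|g\|^2$ is nonpositive by (20). We obtain
$$V_k\le\tilde V-\langle\Delta,Ax_k-\tilde Ax_{k-1}-\alpha u_k\rangle.$$
The points $x_{k-1}$, $u_k$ and $x^\circ=\operatorname{prox}_{\tau h}(y-\tau\nabla f(y))$ are determined before $\xi_k$ is drawn, and $\|x_k-x^\circ\|\le\tau\|\Delta\|$. As in [8], it follows that
$$\mathbb EV_k\le\mathbb EV_{k-1}+A\tau\sigma^2\le\mathbb EV_{k-1}+\frac{\pi\sigma^2}{4\mu K}(\theta_k-\theta_{k-1}).$$
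Sum over $k$, and use $V_N\ge\phi(x_N)$ and $V_0-\phi^*\le2(1-c_0)(\phi(\bar x)-\phi^*)$. □

### A.4 Proof of Lemma 5

*Proof.* A minimizer exists by compactness. Replacing $u_k$ by $\min_{j\ge k}u_j$ increases neither the entries nor the absolute increments, so we may take $u$ nondecreasing. Differentiation gives
$$\mu\frac{\partial J}{\partial u_0}=g_0(\mu R+\gamma_0)-\sigma g_1,\qquad
\mu\frac{\partial J}{\partial u_k}=g_k(\sigma+\gamma_k)-\sigma g_{k+1}\quad(1\le k<N).$$
If $u_0=0$, the derivative at the last zero entry is negative, which is impossible at a minimizer. Thus all entries are positive and all these derivatives are nonpositive. By induction every $g_k$ is positive, so $u$ is strictly increasing. The minimizer is then interior and the derivatives vanish. This proves (14).

Let $S_k=\mu Rg_0+\sum_{s\le k}g_s\gamma_s$. Since $\mu R+\gamma_0=\mu R/(1-au_0^2)$, we have $u_0S_0=g_0^2$. By (14),
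$$u_kS_k-u_{k-1}S_{k-1}=(u_k-u_{k-1})\sigma g_k+u_kg_k\gamma_k=g_k^2.$$
As $u_N=1$, summation gives $\mu Rg_0=\sum_sg_s^2(1-au_s)$. On the other hand,
$$J_N=\sum_s\frac{g_s^2(1-au_s^2)}{2\mu},\qquad
\frac{(g_s-\gamma_s)^2}{2\mu}+\frac{\gamma_s^2}{2(L-\mu)}=\frac{g_s^2(1-2au_s+au_s^2)}{2\mu}.$$
These three identities prove (15).

For $1\le k<N$, we have $g_{k+1}/g_k=1+au_kg_k/\sigma\ge1$. Hence
$$1-au_k^2=(1-au_{k+1}^2)\left(1+\frac{a(u_k+u_{k+1})g_{k+1}}\sigma\right)\ge(1-au_{k+1}^2)\frac{g_{k+1}}{g_k}.$$
The increments $u_k-u_{k-1}$ are therefore nonincreasing, and so are the $\eta_k$. Finally,
$$\sigma^2\eta_1=\frac{\sigma g_1(1-au_1^2)}{\mu u_1}\le\frac{\sigma g_1(1-au_0^2)}{\mu u_0}=\frac{\mu R^2}{1-au_0^2}=\mu R^2+aB(u_0)R^2\le\mu R^2+2aJ_N.$$
Taking $u\equiv1$ in (2) gives $J_N\le LR^2/2$, which completes (16). □
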